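# No Computable Stopping Rule Prevents False Convergence in Discounted Reach-Avoid Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this article, we study when the discounted iteration of Li, Gong, and Herbert for infinite-horizon reach-avoid (RA) games can be stopped. They observed that it may appear to converge before it has found the RA set. We prove that no computable choice of discount factor, threshold, or horizon prevents this. The example is the three-dimensional single integrator $\dot x=u+d$ with $\|u\|_\infty\le1$, $\|d\|_\infty\le\beta$, and $\|d\|_1\le2\beta$, with open polyhedral target and constraint sets and a bounded playing region. For fixed rational $\beta\ge0$, membership in its RA set is undecidable exactly when $1\le\beta<3/2$. In that range, a whole fixed cube lies inside or outside the RA set according to whether a given machine halts. In the plane, the same problem is decidable for all rational convex polygonal input sets. Finally, for single integrators in dimension $n\ge2$ with rational polytopic inputs, Lipschitz data, and a bounded playing region, states won with margin $\varepsilon$ are certified within horizon $O(\varepsilon^{1-n})$, and a discount factor $\gamma$ changes the value on the RA set by $O(\gamma^{1/n})$. Both exponents are attained.

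## I. INTRODUCTION

In a reach-avoid (RA) game, a controller tries to bring the state to a target without violating a constraint, and a disturbance opposes it. Hamilton-Jacobi reachability describes the controller's winning states, the RA set, by the sign of a value function [2], [3]. Discounting makes the Bellman operator contractive on an infinite horizon [4], [5]. Li, Gong, and Herbert [1] introduced a continuous-time discounted value $V_\gamma$ whose strictly negative set is the RA set for every discount factor $\gamma>0$.

However, contraction controls the error in the value, whereas the RA set depends on its sign. The authors of [1] report *false convergence*: successive iterates agree to high accuracy while part of the RA set is still missing. They observe it for large $\gamma$, note that further information is needed to recognize it, and recommend choosing $\gamma$ according to the Lipschitz constant $L_f$ of the dynamics, with $\gamma\le1$ when $L_f=0$. Later work studies stopping criteria that ensure stability and near-optimality [6], and trade-offs between contraction and informative safety values [7]. We ask whether a better stopping rule, or a better value function, can remove false convergence. The answer is negative already when $L_f=0$.

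Undecidability is known for other models. Piecewise-constant derivative systems are decidable in two dimensions and undecidable in three [8], but their program is stored in a discontinuous, state-dependent vector field. For one player with state-independent velocities, reaching a polyhedral set while avoiding another is computable under convex polyhedral velocity constraints [10]. With finitely many switches between constant rates, it is decidable for closed polytopic obstacles in every dimension. The undecidability result for that model uses non-closed obstacles and a dimension that grows with the machine [9].

For two players, undecidability has been proved for discrete-time Minkowski games [11] and for pursuit games whose classes of admissible signals are part of the input [12]. The closest lower bound we know for continuous-time games with bounded velocities is due to Reif and Tate [13]. They show that polyhedral pursuit between two bodies in space, a game with six state variables, is hard for exponential time. They also give approximation algorithms under a safety margin.

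In this paper, we consider $\dot x=u+d$ with rational polytopic input sets and a bounded playing region. Our contributions are:

1. For an explicit one-parameter family of games in $\mathbb R^3$, we determine exactly when the RA problem with open polyhedral sets is undecidable. In that range, every computable stopping rule misses a fixed cube of winning states on some instance.
2. We prove that the polyhedral problem is always decidable in the plane, so dimension three is optimal.
3. For states won with a prescribed margin, we determine the worst-case orders of the required horizon and of the logarithm of the required threshold.

Section II fixes the setting. Sections III, IV, and V prove the three results in this order.

## II. BACKGROUND

### A. Dynamic System

We consider
$$\dot x(t)=\mathrm u(t)+\mathrm d(t),\qquad x(t)\in\mathbb R^n. \tag{1}$$
The measurable signals $\mathrm u\in\mathbb U$ and $\mathrm d\in\mathbb D$ take values in convex polytopes $\mathcal U$ and $\mathcal D$ with rational vertices. The set $\Lambda$ consists of the non-anticipative maps $\lambda:\mathbb U\to\mathbb D$: controls that agree a.e. on $[0,t]$ receive responses that agree a.e. on $[0,t]$. We write $\xi$ for the trajectory from $x$ under $\mathrm u$ and $\lambda[\mathrm u]$. Unmarked norms and distances refer to the maximum norm.

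### B. Reach-Avoid and Stopping Problems

Let $\ell,c:\mathbb R^n\to[-1,1]$ be 1-Lipschitz. The target is $\mathcal T=\{\ell<0\}$ and the constraint set is $\mathcal C=\{c<0\}$. A state belongs to $\mathcal{RA}$ if, for each $\lambda\in\Lambda$, there are $\mathrm u$ and $t$ with $\xi([0,t])\subset\mathcal C$ and $\xi(t)\in\mathcal T$. Following [1], for $\gamma\ge0$ put
$$P_\gamma(\xi,t)=\max\Big\{e^{-\gamma t}\ell(\xi(t)),\ \max_{s\in[0,t]}e^{-\gamma s}c(\xi(s))\Big\},$$
$$V_\gamma(x)=\sup_{\lambda}\inf_{\mathrm u}\inf_{t\ge0}P_\gamma(\xi,t),\qquad W_\gamma(x,T)=\sup_{\lambda}\inf_{\mathrm u}\min_{t\in[0,T]}P_\gamma(\xi,t).$$
Both values are 1-Lipschitz in $x$, since translating $x$ translates every trajectory. The function $W_\gamma$ is nonincreasing in the horizon $T$. Since $|P_\gamma(\xi,t)-P_\gamma(\xi,T)|\le2e^{-\gamma T}$ for $t\ge T$,
$$0\le W_\gamma(x,T)-V_\gamma(x)\le2e^{-\gamma T}. \tag{2}$$

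The solver of [1] increases $T$ in steps of $\Delta t$ and stops when
$$\sup_x|W_\gamma(x,T)-W_\gamma(x,T-\Delta t)|\le\mathrm{tol}. \tag{3}$$
By (2), the left side is at most $2e^{-\gamma(T-\Delta t)}$. We assume that the iterates are exact, so no grid or rounding error enters our results.

The next statement is [1, Prop. 1] for (1). Its proof needs the supremum over $\lambda$ to be attained, which follows from the compactness argument used for finite horizons in [14].

**Proposition 1** (Exact Recovery). For every $\gamma\ge0$, $\mathcal{RA}=\{V_\gamma<0\}$. In particular, $\mathcal{RA}$ is open.

*Proof.* The set $\mathbb D$ is weak-* compact. The set $\Lambda$ is closed in the product $\mathbb D^{\mathbb U}$, so it is compact. For fixed $\mathrm u$ and $t$, the payoff is continuous in $\lambda$. Hence $\inf_{\mathrm u,t}P_\gamma$ is upper semicontinuous in $\lambda$ and attains its supremum. It is negative for every $\lambda$ exactly when $x\in\mathcal{RA}$. ∎

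**Definition 1.** A *polyhedral instance* consists of open sets $\mathcal T,\mathcal C$, given by finite Boolean combinations of rational linear inequalities, such that the playing region $\mathcal C\setminus\mathcal T$ is bounded.

**Problem 1:** Given a polyhedral instance and a rational state $x$, decide whether $x\in\mathcal{RA}$.

**Problem 2:** Given a polyhedral instance, compute a horizon $T$ for which $\mathcal{RA}\setminus\{W_\gamma(\cdot,T)<0\}$ has volume at most one.

For $\gamma>0$, such a horizon exists by (2) and the boundedness of the playing region.

We may always assume that
$$\mathcal T=\mathbb R^n\setminus M,\qquad\mathcal C=\mathbb R^n\setminus O,\qquad O\subset M, \tag{4}$$
where $M$ and the obstacle $O$ are finite unions of rational polytopes. Indeed, choose a closed rational box $\Omega$ whose interior contains the closure of the playing region, and take $M=\Omega\setminus(\mathcal T\cap\mathcal C)$ and $O=\Omega\setminus\mathcal C$. A trajectory that reaches $\partial\Omega$ safely is in the original target, so the RA set inside $\Omega$ is unchanged. Outside $\Omega$, the original RA set is $\mathcal T\cap\mathcal C$.

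Under (4), we write $K=\mathbb R^n\setminus\mathcal{RA}$. This set is compact, and $O\subset K\subset M$.

### C. Stable Sets

We use a delayed version of sum-up rounding [15].

**Lemma 1** (Rounding). For each polytope $\mathcal P$ there is a constant $C_{\mathcal P}$ with the following property. Given $h>0$ and a measurable signal $\mathrm a$ in $\mathcal P$, there is a vertex-valued signal $\hat{\mathrm a}$ such that
$$\Big\|\int_0^t(\mathrm a-\hat{\mathrm a})\,ds\Big\|\le C_{\mathcal P}h\quad\text{for all }t\ge0.$$
On $[kh,(k+1)h)$, the signal $\hat{\mathrm a}$ is constant and depends only on $\mathrm a|_{[0,kh]}$.

*Proof.* Write the mean of $\mathrm a$ on each step as a convex combination of the vertices. Define the deficit of a vertex as its total weight in the completed steps minus the number of times it was used. The deficits sum to zero. On the next step, use a vertex with nonnegative deficit. All deficits then remain at least $-1$, so they are bounded in terms of the number of vertices. This gives the estimate at multiples of $h$, and an incomplete step adds $O(h)$. ∎

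**Definition 2.** A *$u$-path* is a trajectory of (1) with constant control $u$. A compact set $S$ with $O\subset S\subset M$ is *stable* if, for each $x\in S$ and each vertex $u$ of $\mathcal U$, some $u$-path from $x$ stays in $S$ forever or until it hits $O$.

If $0\notin u+\mathcal D$, every $u$-path leaves $M$ in bounded time, so the path in Definition 2 must hit $O$. The following is a special case of the classical description of winning sets by stable bridges and discriminating kernels [16], [17].

**Proposition 2** (Characterization of $K$). The set $K$ is the largest stable set.

*Proof.* Let $x\in K$, and let $\lambda$ defeat every control from $x$. Consider its response to the constant control $u$. At any time before $O$ is hit, the continuation of $\lambda$ defeats every control from the current state. That state therefore belongs to $K$. Thus $K$ is stable.

Conversely, let $S$ be stable and $x\in S$. Given $\mathrm u$, form $\hat{\mathrm u}$ by Lemma 1. On each step, the disturbance can keep the auxiliary state $x+\int_0^t(\hat{\mathrm u}+\mathrm d)\,ds$ in $S$ until it hits $O$. This strategy is non-anticipative, and the true state stays within $C_{\mathcal U}h$ of the auxiliary one. Since $\ell\ge0$ on $S$ and $c\ge0$ on $O$, we obtain $V_\gamma(x)\ge-C_{\mathcal U}h$. Letting $h\to0$ gives $x\in K$. ∎

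## III. AN UNDECIDABLE GAME IN THREE DIMENSIONS

In this section, $n=3$ and
$$\mathcal U=[-1,1]^3,\qquad\mathcal D=\{d:\|d\|_\infty\le\beta,\ \|d\|_1\le2\beta\}. \tag{5}$$
The control system consists of three copies of the one-dimensional example of [1]. The disturbance has a bound on each axis and a total budget.

### A. Main Result and Consequences

Two parameter ranges are elementary. If $0\le\beta<1$, the controller can drive each coordinate in either direction at speed at least $1-\beta$. Sampled sign feedback then follows any polygonal path as closely as desired, so $\mathcal{RA}$ is the union of the components of $\mathcal C$ that meet $\mathcal T$. If $\beta\ge3/2$, the response $d=-u$ is admissible, so $\mathcal{RA}=\mathcal T\cap\mathcal C$. Problem 1 is decidable in both cases. The next theorem covers all remaining rational values.

**Theorem 1** (Simulation of Counter Machines). Fix a rational $\beta\in[1,3/2)$ and let $Q=[-1,1]^3$. From a two-counter machine one can compute an instance (4) with $M\subset[-28,28]^3$, and a rational $\tau_0>0$, such that:

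1. If the machine halts, then $Q\subset\mathcal{RA}$.
2. If the machine makes more than $k$ steps, then $W_\gamma(x,k\tau_0)\ge0$ for all $x\in Q$ and $\gamma\ge0$. In particular, if it never halts, then $Q\cap\mathcal{RA}=\emptyset$.

**Corollary 1** (No Stopping Rule). For (5) with rational $\beta\in[1,3/2)$:

1. No algorithm solves Problem 1, and none solves Problem 2.
2. Suppose an algorithm assigns positive rationals $\gamma,\Delta t,\mathrm{tol}$ to every polyhedral instance. Then, on some instance with $Q\subset\mathcal{RA}$, test (3) stops while $W_\gamma\ge0$ on all of $Q$.
3. There is no value function, computable to arbitrary precision from the instance and a rational state, that is always negative on $\mathcal{RA}$ and positive in the interior of its complement.

*Proof.* Halting of two-counter machines is undecidable [18]. A solution of Problem 1 at $x=0$ would decide it. So would a function as in part 3, since its value at $0$ would be nonzero and its sign could be computed.

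Suppose we could compute a horizon $T$ such that, whenever the machine halts, $W_\gamma(\cdot,T)$ is negative somewhere in $Q$. A halting machine would then make at most $\lceil T/\tau_0\rceil$ steps, which again decides halting. A solution of Problem 2 supplies such a horizon, because $Q$ has volume eight. An algorithm violating part 2 also supplies one, because (2) gives a computable bound on the horizon at which (3) stops. ∎

Part 3 limits any redesign of $V_\gamma$. A computable value whose negative set is exactly the RA set must, on some instances, vanish at interior points of the losing set.

We prove Theorem 1 by encoding the machine in a game on one real number and then realizing that game with polyhedra.

### B. A Game on One Number

A two-counter machine has counters $m_1,m_2$, initially zero, and finitely many instructions. An instruction increments a counter and jumps, or tests a counter for zero and branches (decrementing it if it is positive), or halts. A step is the execution of a non-halting instruction.

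A *network* is a finite directed multigraph with three types of nodes. Each $\wedge$-node and each $\vee$-node has two outgoing arcs, and every arc has a positive rational *ratio*. A *terminal* node $q$ has no outgoing arcs and has a label $I_q\in\{\emptyset,\{1\}\}$.

A position is a pair $(q,\theta)$ with $\theta>0$. Moving along an arc multiplies $\theta$ by its ratio. The controller chooses the arc at $\wedge$-nodes and the disturbance chooses it at $\vee$-nodes. A position is *legal* if $\theta\le1$ and, when $q$ is terminal, $\theta\in I_q$. A *trap* is a set of legal positions that contains both successors of each of its $\wedge$-positions and at least one successor of each of its $\vee$-positions.

The next lemma uses Minsky's prime-power encoding [18]. Letting the opponent challenge a claimed test result is a device from weighted timed games [19].

**Lemma 2** (Encoding). Given a machine and an integer $m\ge1$, one can compute a network with ratios in $[\frac m{m+1},\frac{m+1}m]$ and a node $q_0$ such that:

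1. If the machine halts, no trap contains $(q_0,1)$.
2. If it makes more than $k$ steps, the disturbance can keep the play from $(q_0,1)$ legal through its first $k$ moves.

*Proof.* Write $q[\rho]$ for an arc to $q$ with ratio $\rho$. Let $E$ be terminal with label $\{1\}$, and define
$$Z_2=E[1]\vee Z_2[2],\qquad Z_3=E[1]\vee Z_3[3],\qquad Z=Z_3[1]\vee Z[2].$$
Repeated multiplication eventually makes $\theta>1$. Hence a trap can contain $(Z_2,\theta)$, $(Z_3,\theta)$, or $(Z,\theta)$ only if $\theta$ has the form $2^{-i}$, $3^{-j}$, or $2^{-i}3^{-j}$, respectively, with integers $i,j\ge0$. These positions, together with $(E,1)$, do form a trap.

Represent the counters by $\theta=2^{-m_1}3^{-m_2}$. Use one node per instruction, with $q_0$ the initial one. An instruction that increments $m_1$ and jumps to $q'$ becomes
$$q=q'[1/2]\wedge q'[1/2].$$
An instruction that jumps to $q'$ if $m_1=0$, and otherwise decrements $m_1$ and jumps to $q''$, becomes
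$$q=\big(Z_3[1]\wedge q'[1]\big)\vee\big(Z[2]\wedge q''[2]\big).$$
Each parenthesis is a new node, entered with ratio one. For $m_2$, interchange 2 and 3 in these two formulas. A halting instruction is terminal with empty label.

A trap containing the code of a non-halting configuration contains the code of the next one, because the wrong branch of a test has a successor that lies in no trap. This proves part 1. For part 2, the disturbance chooses the correct branch of each test. The play then follows the machine, using at least one move per step, or enters the trap described above.

Finally, for $r\in\{2,3\}$ we have $r=\prod_{j=m}^{rm-1}(j+1)/j$. Subdivide each arc of ratio $r^{\pm1}$ accordingly, using $\wedge$-nodes with two identical arcs. The intermediate values of $\theta$ lie between its initial and final values, so both conclusions persist. ∎

### C. Adapted Coordinates

Put $\eta=\beta-1\in[0,1/2)$ and
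$$A=\begin{pmatrix}1&\eta&-\eta\\-\eta&1&\eta\\\eta&-\eta&1\end{pmatrix},\qquad\kappa=\frac{1+\eta+2\eta^2}{1-\eta+2\eta^2}.$$
The matrix $A-I$ is skew-symmetric, so $\|Ay\|_2\ge\|y\|_2$. We work in the coordinates $y=A^{-1}x$. Indices are taken modulo three, and $\nu_i(s)=se_{i+1}-e_{i+2}$.

**Lemma 3** (Available Motions).

1. For each $i$, the disturbance can enforce $\dot y=u_ie_i$.
2. For each $i$, there are a vertex $u^i$ of $\mathcal U$ and an open cone $N_i\ni\nu_i(\kappa)$ such that, for all $p\in N_i$ and $d\in\mathcal D$,
$$p\cdot\dot y\ge p_i\ \text{ under }u^i,\qquad p\cdot\dot y\le-p_i\ \text{ under }-u^i. \tag{6}$$
3. Under $u=(-1,-1,-1)$, the sum $y_1+y_2+y_3$ decreases at rate at least $3-2\beta>0$.

*Proof.* For part 1, take $d=u_iAe_i-u$. Its $i$th coordinate is zero and the other two have modulus at most $\beta$, so $d\in\mathcal D$.

For part 2, let $u^1=(1,1,-1)$ and $\tilde N=\{\tilde p:|\tilde p_1|<\min(\tilde p_2,-\tilde p_3)\}$. The support function of $\mathcal D$ is $\beta$ times the sum of the two largest moduli of the coordinates. Thus, for $\tilde p\in\tilde N$,
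$$\tilde p\cdot(u^1+d)\ge\tilde p_1-\eta\tilde p_2+\eta\tilde p_3=\tilde p\cdot Ae_1.$$
This is the first inequality of (6) for $N_1=A^\top\tilde N$. The vector $(2\eta,1,-1)$ lies in $\tilde N$, and
$$A^\top(2\eta,1,-1)=(1-\eta+2\eta^2)\,\nu_1(\kappa).$$
Central and cyclic symmetry give the other cases.

For part 3, the columns of $A$ sum to one, so $\sum\dot y_i=\sum\dot x_i\le-3+2\beta$. ∎

Call a vector $w$ with positive coordinates *adapted to axis $i$* if $\nu_i(w_{i+2}/w_{i+1})\in N_i$. This covector vanishes on both $e_i$ and $w$. Choose $m$ so large that $\nu_i(\kappa/\rho)\in N_i$ for all $i$ and all $\rho\in[\frac m{m+1},\frac{m+1}m]$, and take the network of Lemma 2.

### D. Construction of the Sets

The disturbance can confine the state to a segment parallel to an axis, while the controller chooses which end is reached. We therefore let each segment end on the obstacle or in the interior of another segment. Cycles of segments that support one another in this way are familiar from separate convexity [20], [21]. Here we use one-parameter families of segments, and the parameter carries $\theta$.

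*The frame.* We first draw a graph with axis-parallel edges. Represent the network nodes by disjoint intervals on the $y_1$-axis, called *bars*, with vertices at consecutive integers. Each bar has one *entry* vertex per incoming arc and one *exit* vertex per outgoing arc. The bar of $q_0$ has one additional entry $o$. From left to right, the vertices are:

- for a $\wedge$-node: an exit, the entries, and the other exit;
- for a $\vee$-node: a vertex called an *anchor*, the entries, and the two exits;
- for a terminal node: an end vertex, the entries, and another end vertex.

Number the arcs $j=1,2,\dots$. If arc $j$ has exit $v_0=(a,0,0)$ and entry $v_7=(b,0,0)$, join them through
$$\begin{gathered}v_1=(a,1,0),\quad v_2=(a,1,j),\quad v_3=(a,2,j),\\ v_4=(b,2,j),\quad v_5=(b,1,j),\quad v_6=(b,1,0).\end{gathered}$$
Extend each edge $v_iv_{i+1}$ backward from $v_i$ by an edge of length $1/4$, called a *spur*. The free end of each spur is also an anchor.

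Edges meet only at common endpoints. Indeed, the edges for arc $j$ lie in the planes $y_1=a$ and $y_1=b$, or on the line $(y_2,y_3)=(2,j)$. Different arcs use different planes and lines, and arc $j$ meets the plane $y_2=2$ only at height $j$. Since all vertex coordinates are multiples of $1/4$, disjoint edges are at distance at least $1/4$.

*The strips.* Assign vectors to the vertices as follows, where $\rho$ is the ratio of the arc.

| Vertex $v$ | $w_v$ | Axes |
|---|---|---|
| bar vertices and $v_4$ | $(\kappa^2,1,\kappa)$ | 1, 2 |
| $v_1,v_5,v_6$ | $(\kappa^2,\kappa^3,\kappa)$ | 2, 3 |
| $v_2$ | $(\kappa^2,\kappa^3,\rho\kappa)$ | 2, 3 |
| $v_3$ | $(\kappa^2,\rho,\rho\kappa)$ | 1, 2 |

The anchor of a spur receives the vector of its neighbor. Every edge at a listed vertex is parallel to one of the two listed axes. For these axes, $w_{i+2}/w_{i+1}$ equals $\kappa$ or $\kappa/\rho$, so $w_v$ is adapted to both.

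Choose a rational $\delta>0$ with $\delta\|w_v\|<1/10$ for all $v$. The *port* at $v$ is the segment
$$J_v(\theta)=v+\delta\theta w_v,\qquad0\le\theta\le1.$$
A *thread* over an edge $vv'$ is a segment parallel to that edge that joins the two ports. The union of these threads is the *strip* of the edge.

By the table, the threads over $v_3v_4$ join $J_{v_3}(\theta)$ to $J_{v_4}(\rho\theta)$, for $0\le\theta\le\min(1,1/\rho)$. Over every other edge, they join points with equal parameter $\theta\in[0,1]$.

*The sets.* Attach the segment from $J_o(1)$ to $z=J_o(1)+3e_2$. We regard it as a strip with a single thread. Let $r$ be an integer bounding the distance from $z$ to every point constructed so far, and put $B=z+[0,16r]^3$.

The set $M$ is the union of all ports, all strips, and $B$. The obstacle $O$ consists of:

- the ports of all anchors;
- the points $J_v(\theta)$ with $\theta\in I_q$, for both end vertices $v$ of each terminal bar $q$;
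- the three faces $\{y\in B:y_i=z_i+16r\}$.

The pieces of $M$ have no unintended intersections. Strips over disjoint edges are disjoint by the choice of $\delta$. A strip leaving $v$ in direction $\pm e_i$ lies in the half-plane
$$v+\mathbb Rw_v\pm[0,\infty)e_i. \tag{7}$$
Since $w_v$ has no zero coordinate, distinct half-planes at $v$ meet only in their common boundary line. The same observations apply to the segment from $J_o(1)$ to $z$, and $B$ meets the rest of $M$ only at $z$. Consequently, the points of a strip that are not thread endpoints form a relatively open subset of $M$, disjoint from $O$.

### E. Proof of the Main Result

**Lemma 4** (Structure of $K$).

1. If $K$ contains an interior point of a thread, it contains the thread.
2. Every point of $K\setminus O$ on a port is the common endpoint of two oppositely directed threads contained in $K$.

*Proof.* For part 1, let the thread be parallel to $e_i$. Its strip has a normal $\nu\in N_i$ with $\nu\cdot e_i=0$. Follow the $u^i$-path in $K$ given by Proposition 2. While it is in the strip, $\nu\cdot\dot y=0$ almost everywhere. By (6), the linear function $p\mapsto p\cdot(\dot y-e_i)$ is nonnegative on the open set $N_i$ and vanishes at $\nu$. Hence $\dot y=e_i$.

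The path cannot leave the strip or hit $O$ before reaching an endpoint of the thread, so it runs to that endpoint. The $(-u^i)$-path covers the other part of the thread.

For part 2, let $y^0\in K\setminus O$ lie on the port at $v$. By cyclic symmetry, assume that the listed axes at $v$ are 1 and 2. There are covectors
$$\nu=(0,s,-1)\in N_1,\qquad\nu'=(-1,0,s')\in N_2,\qquad s,s'>0,$$
both vanishing on $w_v$. For small $\epsilon>0$, we have $\nu-\epsilon\nu'\in N_1$ and $\nu'+\epsilon\nu\in N_2$. Their first two coordinates are $(\epsilon,s)$ and $(-1,\epsilon s)$. By (6), the corresponding linear functions increase strictly under $u^1$ and $u^2$, respectively. Their negatives increase strictly under $-u^1$ and $-u^2$.

Thus, for every pair of signs $\sigma_1,\sigma_2$, there is a covector $p$ with
$$p\cdot w_v=0,\qquad\sigma_1p_1>0,\qquad\sigma_2p_2>0,$$
and a path in $K$ from $y^0$ along which $p\cdot y$ increases strictly. By (7), at small positive times this path lies at interior points of threads that leave the port in direction $\sigma_1e_1$ or $\sigma_2e_2$. Part 1 puts these threads in $K$. Since $K$ is closed, it contains a thread leaving $y^0$ in one of these two directions.

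If $K$ contained no opposite pair at $y^0$, we could choose $\sigma_1,\sigma_2$ so that both directions were absent. This is a contradiction. ∎

*Proof of Theorem 1.* We first prove the assertions for the cube $B'=z+[0,4r]^3$.

Suppose that $K$ meets $B'$. Follow a $(-1,-1,-1)$-path in $K$ from a point of $K\cap B'$ to $O$. By Lemma 3, $\sum(y_i-z_i)\le12r$ along this path, so it cannot hit the obstacle faces of $B$. It therefore leaves $B$ through $z$. Lemma 4 gives $J_o(1)\in K$.

Let $X$ be the set of positions $(q,\theta)$, with $0<\theta\le1$, such that $J_v(\theta)\in K$ for some entry $v$ of the bar of $q$. Then $(q_0,1)\in X$. We show that $X$ is a trap by applying Lemma 4 repeatedly.

Consider an arc to $q'$ with ratio $\rho$. At each of $v_1,\dots,v_6$, the only opposite pair of edges consists of the next edge and its spur. Hence, if $K$ contains the thread with parameter $\theta>0$ over $v_0v_1$, then $\rho\theta\le1$ and $(q',\rho\theta)\in X$.

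Now let $(q,\theta)\in X$. At an entry, the only opposite pair lies along the bar. So $K$ contains $J_v(\theta)$ for all entries $v$ of this bar and for the next vertex on either side of them. There are three cases.

- If $q$ is terminal, its end vertices have no opposite pair. The corresponding points must lie in $O$, so $\theta\in I_q$.
- If $q$ is a $\wedge$-node, the only opposite pair at each exit is the first edge of its arc and the spur. Both successors therefore belong to $X$.
- If $q$ is a $\vee$-node, there are two opposite pairs at its first exit. One puts the first successor in $X$. The other continues along the bar to the second exit, and puts the second successor in $X$.

Thus $X$ is a trap, and the machine does not halt by Lemma 2. This proves the first assertion for $B'$.

Next suppose that the machine makes more than $k$ steps. We describe a disturbance strategy from any point of $B$. At each stage, it uses Lemma 3 to confine the state to an axis-parallel segment of $M$ until an endpoint is reached.

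It first uses the $e_1$-segment across $B$, then the $e_3$-segment. Unless $O$ has been hit, the state is now on the $e_2$-line through $z$. It next uses the segment of this line between $J_o(1)$ and the obstacle face of $B$.

From $J_o(1)$ on, it follows the network strategy of Lemma 2. At an entry of the bar of $q$, with parameter $\theta$, it uses the collinear threads with that parameter along the bar:

- For a $\wedge$-node, it uses the segment between the two exits.
- For a $\vee$-node, it uses the segment between the anchor and the exit selected by the network strategy.
- For a legal terminal position, it uses the whole bar, both ends of which are in $O$.

Along an arc, at the port of each $v_i$ with $i\le6$, it uses the thread over the next edge together with the thread over its spur. Each such stage ends in $O$ or at the next port. The required threads exist as long as the network move leads to a legal position.

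This strategy is non-anticipative. It keeps the state in $M$ until $O$ is hit or $k$ network moves are completed. Each move takes time greater than $1/2$, since the speed is at most one and the threads over $v_0v_1$ have length at least $9/10$. Hence $W_\gamma\ge0$ on $B$ at horizon $k/2$.

Finally, apply the map $y\mapsto(y-z)/r-(2,2,2)$ to the construction. It preserves the game up to division of time by $r$, so we take $\tau_0=1/(2r)$. It maps $B'$ to $[-2,2]^3$ and $M$ into $[-14,14]^3$. Since $\|A^{-1}x\|_2\le\|x\|_2$ and $\|Ay\|\le2\|y\|$, in the original coordinates the image of $B'$ contains $Q$ and $M\subset[-28,28]^3$. If the machine never halts, (2) and Proposition 1 give $Q\cap\mathcal{RA}=\emptyset$. ∎

**Remark 1** (Solid Sets). The sets $M$ and $O$ can be made unions of three-dimensional polytopes. Erect a low pyramid on each two-dimensional strip, and surround the segment from $J_o(1)$ to $z$ by a thin double pyramid with that segment as its axis. Make each solid thin enough to meet the other pieces only within its own strip.

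At an added point, some normal $\nu\in N_i$ of the strip takes a value different from its value on the strip. By (6), one of the controls $\pm u^i$ prevents a return to the strip. The point therefore belongs to no stable set, and $K$ is unchanged.

Then attach to each convex piece of $O$ a solid polytope that meets the enlarged $M$ only in $O$, and add it to both sets. This does not change the winner from any point of $M$.

## IV. DECIDABILITY IN THE PLANE

In this section, we show that three dimensions are necessary. We use the iteration of one-player kernels from [22] and prove that, in the plane, the number of corners stays bounded along it. A related planar algorithm, for directional convex hulls of finite point sets, is given in [23].

**Theorem 2** (Planar Games). Let $n=2$, and let $\mathcal U,\mathcal D$ be any convex polytopes with rational vertices. For every instance (4), $K$ is a finite union of convex polygons, possibly degenerate. Problem 1 is decidable, even with $\mathcal U,\mathcal D$ as part of the input.

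*Proof.* Consider the vertices $u$ of $\mathcal U$ with $0\notin u+\mathcal D$. The other vertices impose no condition in Definition 2, and if there are no such $u$, then $K=M$.

For compact $S$ with $O\subset S\subset M$, let $\Phi_u(S)$ be the set of points joined to $O$ by a $u$-path in $S$. Such a path lies in $\Phi_u(S)$. Starting from $K_0=M$, apply these operators cyclically to obtain $K_0\supset K_1\supset\cdots$.

Proposition 2 gives $K\subset K_m$ for all $m$. The paths have bounded duration and their velocity sets are compact and convex. By the Arzelà-Ascoli theorem, each $K_m$ is compact and $\bigcap K_m$ is stable. Thus $K=\bigcap K_m$.

*Step 1: the iterates are polygonal.* Let $\Gamma_u$ be the cone generated by $u+\mathcal D$. Let $\Theta$ be the finite set of directions of the coordinate axes, the edges of the pieces of $M$ and $O$, and the boundary rays of the cones $\Gamma_u$. A *$\Theta$-polygon* is a bounded intersection of closed half-planes with boundary directions in $\Theta$.

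Suppose that $S$ is a union of $\Theta$-polygons $S_1,\dots,S_N$. A $u$-path in $S$ can be replaced by one with at most $N$ straight segments, each inside a piece: repeatedly go straight to the last point at which the path visits the current piece. Therefore $\Phi_u(S)$ results from $O$ by $N$ applications of
$$Y\mapsto\bigcup_i S_i\cap\big((Y\cap S_i)-\Gamma_u\big).$$
Planar Minkowski addition creates no new edge directions. Hence every $K_m$ is a finite union of $\Theta$-polygons.

*Step 2: the Euler characteristic is bounded.* We use the following observation.

$(*)$ If $y\notin\Phi_u(S)$ and $g\in u+\mathcal D$, the ray from $y$ in direction $g$ meets the complement of $S$ before it meets $\Phi_u(S)$.

If the ray never meets $\Phi_u(S)$, this holds because $S$ is bounded. Otherwise, its segment up to the first meeting cannot lie in $S$, as that would put $y$ in $\Phi_u(S)$.

By $(*)$, each component of $\mathbb R^2\setminus K_{m+1}$ contains a component of $\mathbb R^2\setminus K_m$. For $m\ge1$, each component of $K_m$ contains a component of $O$. The Euler characteristic of a compact planar polygonal set is its number of components minus its number of holes. Thus
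$$|\chi(K_m)|\le N_0\qquad(m\ge1),$$
where $N_0$ is the total number of components of $O$ and of $\mathbb R^2\setminus M$.

*Step 3: the number of corners is bounded.* Let $S$ be a finite union of $\Theta$-polygons. Near $x\in S$, the components of its complement are open sectors with apex $x$. At an isolated point, we count one sector of angle $2\pi$. Call $x$ a *corner* if one of these sectors has angle different from $\pi$.

Let $p$ be a covector that vanishes on no direction of $\Theta$. Let $a_p(S)$ count the local minimizers of $p\cdot x$ on $S$. Let $b_p(S)$ count the *descending sectors*, that is, the complementary sectors on which $p\cdot y$ is smaller than at the apex. These counts depend only on the signs of $p$ on $\Theta$, and
$$a_p(S)-b_p(S)=\chi(S). \tag{8}$$

This is the polyhedral critical point formula [24]. To verify it, triangulate $S$, perturb $p$ so that no edge is level, and assign each simplex to its highest vertex. A vertex with no descending edge contributes one. At any other vertex, the spaces between consecutive descending edges are triangles or descending sectors, so the contribution is minus the number of those sectors.

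Now let $S=K_m$ and $S'=K_{m+1}=\Phi_u(S)$. There are two cases.

If $p\cdot g<0$ for all $g\in u+\mathcal D$, every local minimizer on $S'$ lies in $O$ and is a local minimizer on $O$. By (8), $b_p(S')\le a_p(O)+N_0$.

Otherwise, choose $g\in u+\mathcal D$ with $p\cdot g\ge0$. Take a descending sector of $S'$ with apex $x$, and cut off a small open triangle by the inequality $p\cdot(y-x)>-\epsilon$. A ray in direction $g$ can leave this triangle only through its two upper sides, which lie in $S'$. By $(*)$, the triangle contains a point outside $S$. This holds for every small $\epsilon$. Since $S'\subset S$, the sector therefore contains a complementary sector of $S$ at $x$, which is also descending. Hence $b_p(S')\le b_p(S)$.

It follows that $b_p(K_m)\le\max\{b_p(M),a_p(O)+N_0\}$ for all $m$. Equation (8) then bounds $a_p(K_m)$.

A sector of angle less than $\pi$ is descending for some such $p$. The apex of a sector of angle greater than $\pi$ is a local minimizer for some such $p$. Summing over the finitely many sign patterns gives a computable bound, independent of $m$, on the number of corners of $K_m$.

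*Step 4: passage to the limit.* Through each corner, draw the lines with directions in $\Theta$. Away from corners, the boundary of $K_m$ is locally straight, and each maximal straight part ends at corners. Thus $K_m$ is a union of closed cells of this line arrangement. It is therefore a union of at most $N$ convex polygons with at most $2|\Theta|$ vertices each, where $N$ is computable and independent of $m$. Passing to a subsequence along which all vertices converge gives the same description of $K$.

By Proposition 2, $x\in K$ exactly when $x$ belongs to a stable union of at most $N$ such polygons. The paths witnessing stability need at most $N$ segments, by Step 1. This condition is a first-order formula over the reals, and it is decidable by Tarski's theorem [25]. ∎

The one-dimensional case follows by embedding the line in the plane.

## V. STOPPING RULES FOR STATES WITH A MARGIN

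In this section, we show that a stopping rule exists if only states with a prescribed margin must be found. The margin of $x\in\mathcal{RA}$ is $-V_0(x)$.

### A. Upper Bounds

We express boundedness of the playing region by requiring $\ell\le c$ outside a cube, so that no level set of the game has a playing region outside it. Discretizing under a margin is the approach of [13]. Lemma 1 makes the error independent of the duration of the game.

**Theorem 3** (Horizon and Discount Error). Let $n\ge2$, and suppose that $\ell\le c$ outside $[-R,R]^n$. There is a constant $C$, depending only on $\mathcal U,\mathcal D,R$, such that the following hold for $0<\varepsilon\le1$ and $T_\varepsilon=C\varepsilon^{1-n}$:

1. $W_0(x,T_\varepsilon)\le V_0(x)+\varepsilon$ for all $x$.
2. If $V_0(x)\le-2\varepsilon$, then $W_\gamma(x,T_\varepsilon)\le-\varepsilon e^{-\gamma T_\varepsilon}$ for every $\gamma\ge0$.
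3. For $0<\gamma\le1$, we have $0\le V_\gamma-V_0\le(1+C)\gamma^{1/n}$ on $\mathcal{RA}$.

*Proof.* Fix $x$ and put
$$C_1=1+C_{\mathcal U}+C_{\mathcal D}+\max_{u,d}\|u+d\|,\qquad h=\frac{\varepsilon}{3C_1},\qquad\alpha=V_0(x)+2C_1h.$$
Let $q$ be a common denominator of the vertices of $\mathcal U$ and $\mathcal D$. On the lattice $x+(h/q)\mathbb Z^n$, define
$$G_0=\{y:\ell(y)<\alpha,\ c(y)<\alpha\},$$
$$G_{k+1}=G_k\cup\{y:c(y)<\alpha,\ \exists u\ \forall d,\ y+h(u+d)\in G_k\},$$
where $u,d$ range over vertices. Every added point satisfies $c<\alpha\le\ell$ and so lies in $[-R,R]^n$. The sequence therefore reaches a fixed set $G$ after $k^*\le(2Rq/h+1)^n$ steps.

Suppose $x\notin G$. Let the disturbance round the control by Lemma 1 and track the lattice points $y_k=x+\int_0^{kh}(\hat{\mathrm u}+\mathrm d)\,ds$. If $y_k\notin G$ and $c(y_k)<\alpha$, then $\ell(y_k)\ge\alpha$, and the disturbance can choose a vertex with $y_{k+1}\notin G$.

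Thus, for each $k$, either $\ell(y_k)\ge\alpha$ or $c(y_j)\ge\alpha$ for some $j\le k$. Since $\|\xi(t)-y_k\|\le C_1h$ on $[kh,(k+1)h]$, we get $V_0(x)\ge\alpha-C_1h>V_0(x)$. This is impossible, so $x\in G$.

Given $\lambda$, construct the control step by step, now tracking $y_k=x+\int_0^{kh}(\mathrm u+\hat{\mathrm d})\,ds$. By non-anticipativity, $y_k$ is determined by the control already chosen. The vertices in the definition of $G_{k+1}$ bring this lattice state to $G_0$ in at most $k^*$ steps, with $c<\alpha$ throughout. Hence
$$W_0(x,k^*h)\le\alpha+C_1h=V_0(x)+\varepsilon.$$
As $k^*h\le C\varepsilon^{1-n}$ for a suitable $C$, part 1 follows.

The payoffs $P_0$ and $P_\gamma$ are negative together. When they are negative and $t\le T$,
$$P_0(\xi,t)\le P_\gamma(\xi,t)\le e^{-\gamma T}P_0(\xi,t).$$
This gives part 2 and the lower bound in part 3.

For the upper bound, let $x\in\mathcal{RA}$. If $W_0(x,T_\varepsilon)<0$, then
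$$V_\gamma(x)\le e^{-\gamma T_\varepsilon}W_0(x,T_\varepsilon)\le V_0(x)+\varepsilon+\gamma T_\varepsilon.$$
Otherwise, $V_\gamma(x)<0\le V_0(x)+\varepsilon$. Take $\varepsilon=\gamma^{1/n}$. ∎

### B. Sharpness and Choice of the Threshold

**Proposition 3** (Matching Examples). Let $n\ge2$, $\mathcal U=[-1,1]^n$, $\mathcal D=\{0\}$, and $R=2$.

1. For each integer $m\ge1$, put $r=1/(4m)$ and $T'=\frac12(4r)^{1-n}$. There are data satisfying the assumptions of Theorem 3 and a state $x_0$ with $V_0(x_0)=-r$ and $W_\gamma(x_0,T')\ge0$ for all $\gamma\ge0$.
2. For each $0<\gamma\le1$, there are such data and a state $x_0\in\mathcal{RA}$ with $V_\gamma(x_0)-V_0(x_0)\ge\gamma^{1/n}/8$.

*Proof.* Let $\Pi$ be a path along grid edges that visits every point of $\{0,1/m,\dots,1\}^n$ once, from $x_0$ to $x_1$. For $b\in[r,1]$, set
$$\ell(x)=\min\{\|x-x_1\|,r\}-b,\qquad c(x)=\min\{\operatorname{dist}(x,\Pi),r\}-b.$$
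Following $\Pi$ shows that $V_0(x_0)=-b$.

The open $r$-neighborhood of $\Pi$ is a chain of cubes around the grid points, joined by more than $m^n$ corridors of length $1/(2m)$. A trajectory inside it needs time greater than $m^{n-1}/2=T'$ to reach the last cube. Hence the payoff is at least $r-b$ for $t\le T'$, and it is at least $-be^{-\gamma T'}$ for $t>T'$.

Taking $b=r$ proves part 1. Taking $b=1$ and $m=\lceil\gamma^{-1/n}\rceil$ gives $r\ge\gamma^{1/n}/8$ and $\gamma T'\ge\gamma^{1/n}/2$. Therefore
$$V_\gamma(x_0)-V_0(x_0)\ge\min\{r,1-e^{-\gamma T'}\}\ge\gamma^{1/n}/8.\qquad∎$$

**Corollary 2** (Choice of the Threshold). Let $\gamma>0$. Under the assumptions of Theorem 3, the iterate at which (3) stops is negative at every state of margin at least $2\varepsilon$, provided that
$$\mathrm{tol}<\gamma\,\Delta t\,\varepsilon\exp(-C\gamma\varepsilon^{1-n}).$$
On the first example of Proposition 3, it fails to certify a state of margin $r$ whenever $\Delta t\le T'$ and $\mathrm{tol}\ge2e^{-\gamma(T'-2\Delta t)}$.

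*Proof.* Successive iterates are related by the Bellman operator of [1, Thm. 4], which has fixed point $V_\gamma$ and contracts the supremum norm by the factor $e^{-\gamma\Delta t}$. When (3) holds, the error is therefore at most $\mathrm{tol}/(e^{\gamma\Delta t}-1)\le\mathrm{tol}/(\gamma\Delta t)$. Theorem 3 gives $V_\gamma(x)\le-\varepsilon e^{-\gamma T_\varepsilon}$, which proves the first claim.

For the second, (2) shows that (3) holds at the largest multiple of $\Delta t$ not exceeding $T'$. Up to that horizon, $W_\gamma(x_0,\cdot)\ge0$. ∎

**Remark 2** (Choice of the Discount Factor). For fixed $\gamma$ and $\Delta t$, the worst-case order of $\log(1/\mathrm{tol})$ as $\varepsilon\to0$ is thus $\gamma\varepsilon^{1-n}$. For system (1), a choice of $\gamma$ of order $\varepsilon^{n-1}$ makes a polynomially small threshold sufficient. The appropriate discount factor therefore depends on the desired margin and on the dimension, even though $L_f=0$ throughout.

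## VI. CONCLUSIONS

In this article, we showed that the exact description of the RA set in [1] cannot be supplemented by a general computable stopping rule. The obstruction occurs for a three-dimensional single integrator with polyhedral data, at every rational disturbance level in $[1,3/2)$, and it also applies to other computable value functions. For single integrators with rational polytopic inputs and a bounded playing region, it disappears in the plane and for states with a prescribed margin. In the latter case, we found the sharp worst-case orders of the horizon and of the discount error. Our construction uses a complicated target, and we do not know whether the three-dimensional problem remains undecidable when the target is the exterior of a box.

## REFERENCES

[1] B. Li, Z. Gong, and S. Herbert, "Solving reach- and stabilize-avoid problems using discounted reachability," *IEEE Trans. Autom. Control*, 2026, doi:10.1109/TAC.2026.3693989; arXiv:2505.09067.

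[2] K. Margellos and J. Lygeros, "Hamilton-Jacobi formulation for reach-avoid differential games," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] J. F. Fisac, M. Chen, C. J. Tomlin, and S. S. Sastry, "Reach-avoid problems with time-varying dynamics, targets and constraints," in *Proc. HSCC*, 2015.

[4] A. K. Akametalu, S. Ghosh, J. F. Fisac, and C. J. Tomlin, "A minimum discounted reward Hamilton-Jacobi formulation for computing reachable sets," arXiv:1809.00706, 2018.

[5] J. Li *et al.*, "Certifiable reachability learning using a new Lipschitz continuous value function," arXiv:2408.07866, 2024.

[6] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: Finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229, 2026.

[7] "Pick two: Soundness, depth, and contraction in learned Hamilton-Jacobi safety values," arXiv:2612.35355, 2026.

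[8] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theor. Comput. Sci.*, vol. 138, 1995.

[9] S. N. Krishna, A. Kumar, F. Somenzi, B. Touri, and A. Trivedi, "The reach-avoid problem for constant-rate multi-mode systems," arXiv:1707.04151, 2017.

[10] M. Benerecetti, M. Faella, and S. Minopoli, "Automatic synthesis of switching controllers for linear hybrid systems: Safety control," *Theor. Comput. Sci.*, vol. 493, 2013.

[11] S. Le Roux, A. Pauly, and J.-F. Raskin, "Minkowski games," arXiv:1609.07048, 2016.

[12] G. Ibragimov, B. Khoussainov, and A. Pauly, "Computability aspects of differential games in Euclidian spaces," arXiv:1903.00688, 2019.

[13] J. H. Reif and S. R. Tate, "Continuous alternation: The complexity of pursuit in continuous domains," *Algorithmica*, vol. 10, 1993.

[14] D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin, and S. Herbert, "An update to the level set theorems in Hamilton-Jacobi reachability analysis," arXiv:2607.17435, 2026.

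[15] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[17] P. Cardaliaguet, "A differential game with two players and one target," *SIAM J. Control Optim.*, vol. 34, 1996.

[18] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[19] P. Bouyer, T. Brihaye, and N. Markey, "Improved undecidability results on weighted timed automata," *Inf. Process. Lett.*, vol. 98, 2006.

[20] R. J. Aumann and S. Hart, "Bi-convexity and bi-martingales," *Israel J. Math.*, vol. 54, 1986.

[21] L. Tartar, "Some remarks on separately convex functions," in *Microstructure and Phase Transition*. Springer, 1993.

[22] P. Cardaliaguet, M. Quincampoix, and P. Saint-Pierre, "Some algorithms for differential games with two players and one target," *RAIRO Modél. Math. Anal. Numér.*, vol. 28, 1994.

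[23] V. Franěk and J. Matoušek, "Computing D-convex hulls in the plane," *Comput. Geom.*, vol. 42, 2009.

[24] T. Banchoff, "Critical points and curvature for embedded polyhedra," *J. Differential Geom.*, vol. 1, 1967.

[25] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. University of California Press, 1951.
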